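# A Short Proof of a Corrected Consistency Theorem for Elliptic Copulae of Gaussian Mixture Type

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sancetta (2008) models elliptic dependence by Gaussian scale mixtures, indexed by a full rank correlation matrix and a law for the precision. His main theorem asserts strong posterior consistency when the true parameter is in the weak support of the prior and certain tail conditions hold. As printed, it is false. Among the true mixing laws $P_0$ that it admits, the assertion holds for all admitted priors if and only if $\int v^{-1}P_0(dv)<\infty$. We give a short proof on this whole range, with no covering numbers and no tail conditions on the prior. The same proof covers every $P_0$ when the truth is in the Kullback-Leibler support of the prior. This last result also holds when the mixtures are standardized to have uniform marginals.

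**Key Words:** Elliptic copula, Gaussian scale mixture, Kullback-Leibler support, posterior consistency, Scheffé's lemma.

## 1 Introduction

If a prior charges every Kullback-Leibler neighbourhood of the true density, the posterior is consistent in the weak topology (Schwartz, 1965). Consistency in total variation, also called strong consistency, needs more in general. It is usually obtained by covering the model with small balls and controlling their number or their prior mass (e.g. Barron et al., 1999, Ghosal et al., 1999, Walker, 2004, Lijoi et al., 2005). Theorem 5 of Sancetta (2008) treats a semiparametric model for elliptic copulae in this way. Its proof, the only one we know of, uses eight lemmata and covers separately the mixing law, the eigenvalues and the eigenvectors of the scaling matrix.

The purpose of this paper is to show that no covering is needed. A sequence of parameters can escape from the model in three ways: precision goes to zero, precision goes to infinity, or the matrix becomes singular. In each case the limit distribution charges a Lebesgue null set, so it cannot be the true distribution. Scheffé's lemma then turns weak convergence to the truth into convergence in total variation.

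The statement has to be corrected, because **the printed theorem is false**. It fails, for example, at the Cauchy mixing law. We prove it at every true parameter where it is valid, namely those for which the underlying mixture has finite variance, and we give a counterexample at every other one. Where it is valid, we remove both tail conditions on the prior. If support is understood in the Kullback-Leibler sense, we prove the conclusion with no moment or tail condition at all.

The general strategy is not new. Walker et al. (2005) trace strong inconsistency to densities that are close to the truth weakly but not strongly. The closest results are Theorem 2 of Bariletto et al. (2025), which assumes that such densities are excluded by "sequential identifiability", and Proposition 2 of Bariletto and Walker (2026), which excludes them for Gaussian location mixtures with scale bounded away from zero. For unimodal laws on the line, see Hettmansperger and Klimko (1974). What we add is a direct verification for the present model, with no bound on the scales or the eigenvalues, and the exact condition under which weak support suffices.

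Several other devices are borrowed. Our testing argument is that of Schwartz (1965), written out in full. Compactifying the set of mixing laws goes back to Kiefer and Wolfowitz (1956). Dominated convergence is a standard route to Kullback-Leibler support (e.g. Wu and Ghosal, 2008, and Tokdar, 2006, for heavy tails), and the need for a second moment has a counterpart for finite Gaussian mixtures (Nguyen, 2026). Priors that put too little mass near the truth are a classical source of inconsistency (Freedman, 1963).

The model is recalled next. Section 2 states the results and Section 3 proves them. The proof of the main theorem is complete by the end of Section 3.1; the rest concerns sharpness and extensions.

### 1.1 Background on Elliptic Copulae

Fix $K\ge2$. Let $\mathcal C$ be the set of full rank $K\times K$ correlation matrices, and $\mathcal P$ the set of probability measures on $(0,\infty)$ with the weak topology. For $\theta=(\Sigma,P)$ in the metrizable space $\Theta:=\mathcal C\times\mathcal P$, let

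$$X=Z/\sqrt V,\qquad Z\sim N(0,\Sigma)\ \text{ and }\ V\sim P\ \text{ independent}.\tag{1}$$

Writing $\phi_\Sigma$ for the $N(0,\Sigma)$ density, $X$ has the positive elliptic density

$$f_\theta(x):=\int_0^\infty\phi_{\Sigma/v}(x)\,P(dv).$$

Let $\Phi$ be the standard Gaussian distribution function, applied to vectors coordinatewise. We write $C_\theta$ both for the law of $\Phi(X)$ and for its distribution function. Its density is

$$c_\theta(u)=f_\theta(x)/\phi_I(x),\qquad x=\Phi^{-1}(u).\tag{2}$$

This is the family defined by equations (2) and (5) of Sancetta (2008) and used in his proofs. His consistency theorem assumes that the data come from it.

The family does not contain every elliptic copula. For instance, the copula density of the uniform law on a ball vanishes on an open set. Moreover, the marginals of $C_\theta$ are in general not uniform. For this reason, Section 2.3 also treats the copula of $X$ in the strict sense.

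## 2 Estimation Problem

### 2.1 Nonparametric Bayesian Estimation

Let $U_1,U_2,\dots$ be iid with law $C_{\theta_0}$, where $\theta_0=(\Sigma_0,P_0)\in\Theta$. Thus $\Sigma_0$ has full rank, which is Sancetta's Condition 3. Almost sure statements about the data refer to $C_{\theta_0}^\infty$. A prior is any Borel probability $\Pi$ on $\Theta$, and its posterior is

$$\Pi_n(A)=\frac{\int_AR_n\,d\Pi}{\int_\Theta R_n\,d\Pi},\qquad R_n(\theta):=\prod_{i=1}^n\frac{c_\theta(U_i)}{c_{\theta_0}(U_i)}.$$

We say that $\theta_0$ is in the support of $\Pi$ if all its neighbourhoods in $\Theta$ have positive prior mass.

### 2.2 Consistency of Posterior

Write $D(C_{\theta_0},C_\theta)=\int c_{\theta_0}\ln(c_{\theta_0}/c_\theta)$ and $d_{TV}(C_{\theta_0},C_\theta)=\int|c_{\theta_0}-c_\theta|$. By (2), both may be computed with $f$ in place of $c$. Set

$$K_\delta:=\{\theta:D(C_{\theta_0},C_\theta)\le\delta\},\qquad A_\epsilon:=\{\theta:d_{TV}(C_{\theta_0},C_\theta)>\epsilon\}.$$

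Sancetta's Theorem 5 asserts that $\Pi_n(A_\epsilon)\to0$ a.s. if $\theta_0$ is in the support of $\Pi$ and the following holds (his Conditions 2 and 4).

**Condition 1** *For some $\alpha,\alpha_1,\alpha_2>0$:*

*(i.) $\int v^{K/2+\alpha}P_0(dv)<\infty$;*

*(ii.) $a^{K/2+\alpha}\int P([a,\infty))\,\Pi(d\theta)\to0$ as $a\to\infty$;*

*(iii.) $\exp\{\alpha_1M^{\alpha_2}\}\,\Pi(\det\Sigma<1/M)\to0$ as $M\to\infty$.*

We replace it by a condition on $P_0$ alone, where $\ln^+:=\max\{\ln,0\}$.

**Condition 2** $\int(v^{-1}+\ln^+v)\,P_0(dv)<\infty$.

**Theorem 3** *Suppose that either*

*(i.) $\theta_0$ is in the support of $\Pi$ and Condition 2 holds, or*

*(ii.) $\Pi(K_\delta)>0$ for every $\delta>0$.*

*Then, for every $\epsilon>0$ there is a $\gamma>0$ such that $e^{n\gamma}\,\Pi_n(A_\epsilon)\to0$ a.s.*

Condition 2 cannot be weakened in (i.), and Condition 1 is no substitute for it.

**Theorem 4** *If Condition 2 fails, there are a product prior with $\theta_0$ in its support and an $\epsilon>0$ such that $\Pi_n(A_\epsilon)\to1$ a.s. If $P_0$ satisfies Condition 1(i.), this prior satisfies Condition 1(ii.) and (iii.).*

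**Remark 5** *Under Condition 1(i.), Condition 2 reduces to $\int v^{-1}P_0(dv)<\infty$. Hence Sancetta's assertion holds at $\theta_0$, for all the priors it admits, exactly when this integral is finite. Theorem 3 covers all these cases.*

A particular prior can do better. Let $\mathcal D(\nu,G)$ be the Dirichlet process with total mass $\nu>0$ and mean $G\in\mathcal P$.

**Corollary 6** *Let $\Pi=\Pi_\Sigma\times\mathcal D(\nu,G)$, where $\Sigma_0$ is in the support of $\Pi_\Sigma$ and $G$ charges every open subinterval of $(0,\infty)$. The conclusion of Theorem 3 holds under Condition 2. It also holds if, for some $\eta>0$,*

$$\int(v^{-\eta}+\ln^+v)\,P_0(dv)<\infty\qquad\text{and}\qquad\inf_{0<t\le1}t^{-\eta}G([t,2t])>0 .$$

#### 2.2.1 Remarks on Condition 1

Condition 1(i.) and (ii.) restrict large precisions, which govern the peak of $f_\theta$. They say nothing about small precisions, which govern its tails. In Sancetta (2008) the tails are lost in Lemma 16, which bounds a Kullback-Leibler divergence by the uniform distance between the densities. No such bound holds. Under Condition 1(i.), the densities $f_{\theta_j}$ of Section 3.2 converge uniformly to $f_{\theta_0}$, yet all the divergences are infinite.

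#### 2.2.2 Remarks on Condition 2

In the Student case with $r$ degrees of freedom, $V\sim\chi_r^2/r$. Condition 1(i.) holds for every $r>0$, while Condition 2 holds exactly when $r>2$. Thus every $r\le2$ gives a counterexample to the printed theorem. On the other hand, by Corollary 6, a Dirichlet process whose mean $G$ is a gamma law with shape $\eta$ gives consistency for every $r>2\eta$.

### 2.3 Consistency when the Marginals are Standardized

There are two natural ways to make the marginals in (2) uniform. If each Gaussian component is standardized separately, $v$ drops out. What remains is the submodel $P=\delta_1$, to which Theorem 3(i.) applies.

The other way is to standardize the mixture. Let $H_P$ and $h_P$ be the distribution function and density of a coordinate of $X$ in (1). The copula of $X$ is the law $\tilde C_\theta$ of $H_P(X)$, with density

$$\tilde c_\theta(u)=f_\theta(x)\Big/\prod_{k=1}^Kh_P(x_k),\qquad x=H_P^{-1}(u).\tag{3}$$

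Put $\mu(P):=\int(v+v^{-1})P(dv)$.

**Theorem 7** *Replace $C_\theta$ by $\tilde C_\theta$ in the law of the data and in the definitions of $\Pi_n$, $K_\delta$ and $A_\epsilon$.*

*(i.) If $\Pi(K_\delta)>0$ for every $\delta>0$, the conclusion of Theorem 3 holds.*

*(ii.) The hypothesis of (i.) holds if $\mu(P_0)<\infty$ and $\Pi$ charges $\{\theta\in O:\mu(P)<\mu(P_0)+s\}$ for every neighbourhood $O$ of $\theta_0$ and every $s>0$. In particular, it holds for the prior of Corollary 6 when $\mu(P_0)$ and $\mu(G)$ are finite.*

*(iii.) For $\theta_0=(I,\delta_1)$, the independence copula, there is a product prior with $\theta_0$ in its support such that Condition 1 holds and $\Pi_n(A_\epsilon)\to1$ a.s. for some $\epsilon>0$.*

So the printed theorem also fails for this model, while the short proof still applies under Kullback-Leibler support.

### 2.4 Further Remarks

Sancetta's Theorem 12, on estimated marginals, contains his Theorem 5 as the case of no estimation error. It is therefore subject to the same counterexamples, and we do not offer a replacement. We also make no claim about his Corollary 7, on Dirichlet priors, beyond the cases stated above.

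## 3 Proofs

We first fix some notation and record two elementary facts.

**Notation 8** *$|x|$ is the Euclidean norm and $\psi(x):=|x|^2+\ln^+(1/|x|)$. The symbol $\Rightarrow$ denotes weak convergence. The symbols $\lesssim$ and $\gtrsim$ denote inequalities up to a positive constant that does not depend on $x$, $u$, $v$ or the index $j$.*

The eigenvalues of $\Sigma\in\mathcal C$ are at most $K$. Maximizing over $v$, we get

$$\phi_{\Sigma/v}(x)\le(\det\Sigma)^{-1/2}\,v^{K/2}e^{-v|x|^2/(2K)}\le K^K(\det\Sigma)^{-1/2}\,|x|^{-K}.\tag{4}$$

If $P_j\Rightarrow P$, there are $V_j\sim P_j$ converging a.s. to $V\sim P$. Hence (4) and bounded convergence show that

$$(\theta,x)\mapsto f_\theta(x)\ \text{ is continuous on }\ \Theta\times(\mathbb R^K\setminus\{0\}).\tag{5}$$

Next, in (1) we have $\mathbb E|X|^2=K\,\mathbb EV^{-1}$. Also, $\ln^+(1/|X|)$ differs from $\frac12\ln^+V$ by at most the integrable variable $\big|\ln|Z|\big|$. Therefore

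$$\text{Condition 2 holds if and only if }\int\psi f_{\theta_0}<\infty.\tag{6}$$

### 3.1 Proof of Theorem 3

**Proof of Theorem 3.** By Lemma 9 below, under Condition 2 each $K_\delta$ contains a neighbourhood of $\theta_0$. So (i.) implies (ii.), and we assume (ii.).

Enumerate the rational points of $[0,1]^K$ as $q_1,q_2,\dots$. There is an $m$ such that

$$\max_{l\le m}|C_\theta(q_l)-C_{\theta_0}(q_l)|>2/m\qquad\text{for all }\theta\in A_\epsilon.\tag{7}$$

Otherwise, choosing for each $m$ a $\theta_m\in A_\epsilon$ that violates the inequality would give $C_{\theta_m}\Rightarrow C_{\theta_0}$, contradicting Lemma 10 below. Put $\gamma:=1/(3m^2)$.

*Control over the numerator.* Let $E_n$ be the event that the empirical distribution function of $U_1,\dots,U_n$ is within $1/m$ of $C_{\theta_0}$ at $q_1,\dots,q_m$. A frequency in $n$ independent trials deviates from its mean by more than $1/m$ in a given direction with probability at most $e^{-2n/m^2}$ (Hoeffding, 1963). So Tonelli's theorem and (7) give

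$$\mathbb E\Big[1_{E_n}\int_{A_\epsilon}R_n\,d\Pi\Big]=\int_{A_\epsilon}C_\theta^n(E_n)\,\Pi(d\theta)\le e^{-6n\gamma}.$$

Thus $\sum_ne^{3n\gamma}1_{E_n}\int_{A_\epsilon}R_n\,d\Pi$ has finite mean, and its terms tend to zero a.s. By the strong law of large numbers, a.s. $E_n$ occurs for all large $n$. Hence $e^{3n\gamma}\int_{A_\epsilon}R_n\,d\Pi\to0$ a.s.

*Control over the denominator.* For each $\theta\in K_\gamma$, the strong law gives $n^{-1}\ln R_n(\theta)\to-D(C_{\theta_0},C_\theta)\ge-\gamma$ a.s. By Fubini's theorem, a.s. this holds for $\Pi$-almost all $\theta\in K_\gamma$. Since $\Pi(K_\gamma)>0$, Fatou's lemma gives $e^{2n\gamma}\int_\Theta R_n\,d\Pi\to\infty$ a.s.

Taking the ratio proves the theorem. ■

#### 3.1.1 Statement and Proof of Lemma 9

**Lemma 9** *Under Condition 2, $\theta_j\to\theta_0$ implies $D(C_{\theta_0},C_{\theta_j})\to0$.*

**Proof.** Choose $0<a<b<\infty$ with $P_0((a,b))>1/2$. For large $j$ we have $P_j((a,b))>1/2$. Moreover, $x'\Sigma_j^{-1}x\lesssim|x|^2$ and $\det\Sigma_j\le1$. Keeping only $v\in(a,b)$ in the mixture gives

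$$-\ln f_{\theta_j}(x)\lesssim1+|x|^2.\tag{8}$$

Together with (4) applied to $f_{\theta_0}$, this yields $\ln^+(f_{\theta_0}/f_{\theta_j})\lesssim1+\psi$. By (5), (6) and dominated convergence,

$$0\le D(C_{\theta_0},C_{\theta_j})\le\int f_{\theta_0}\ln^+(f_{\theta_0}/f_{\theta_j})\to0.\qquad■$$

#### 3.1.2 Statement and Proof of Lemma 10

**Lemma 10** *For any $\theta_0,\theta_1,\theta_2,\ldots\in\Theta$, if $C_{\theta_j}\Rightarrow C_{\theta_0}$ then $d_{TV}(C_{\theta_0},C_{\theta_j})\to0$.*

**Proof.** It suffices to show that every subsequence has a further one along which the conclusion holds. By compactness we may thus assume that $\Sigma_j\to\Sigma$, a possibly singular correlation matrix, and that $P_j\Rightarrow P$, a probability on $[0,\infty]$.

Take $V_j\sim P_j$ converging a.s. to $V\sim P$, and an independent $N\sim N(0,I)$. Then $Z^j:=\Sigma_j^{1/2}N\to Z:=\Sigma^{1/2}N$. The coordinates of $Z$ are standard Gaussian, hence a.s. nonzero. So

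$$\Phi\big(Z^j/\sqrt{V_j}\big)\to U:=\Phi\big(Z/\sqrt V\big)\quad\text{a.s.},$$

with the conventions $z/0=\pm\infty$ and $z/\infty=0$. Consequently $U$ has law $C_{\theta_0}$, which charges no Lebesgue null set.

Now $U$ is a vertex of the cube when $V=0$, and its centre when $V=\infty$. Hence $P\in\mathcal P$. If $\Sigma$ were singular, $U$ would lie in the image under $\Phi$ of a hyperplane, again a null set. Thus $\theta:=(\Sigma,P)\in\Theta$, $\theta_j\to\theta$ and $C_\theta=C_{\theta_0}$. By (5), $f_{\theta_j}\to f_\theta$ almost everywhere, and Scheffé's lemma gives convergence in $L_1$. ■

### 3.2 Proof of Theorem 4

We use the inequality $ab\le a\ln a+e^b$, valid for $a>0$ and $b\ge0$. Taking for $a$ the ratio of the positive densities of two laws $F$ and $F'$, it gives, for any measurable $b\ge0$,

$$\int b\,dF\le D(F,F')+\int e^b\,dF'.\tag{9}$$

**Proof of Theorem 4.** For $V\sim P_0$ and $j\ge1$, let $P_j$ be the law of $\min\{\max\{V,1/j\},j\}$. Then $\theta_j:=(\Sigma_0,P_j)\to\theta_0$. Under $\theta_j$, the variables in (1) satisfy

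$$e^{s\psi(X)}\le e^{sj|Z|^2}\big(1+(\sqrt j/|Z|)^s\big),$$

which is integrable for small $s=s(j)>0$. By (6), $\int\psi f_{\theta_0}=\infty$. So (9) with $b=s\psi$ forces $D(C_{\theta_0},C_{\theta_j})=\infty$ for every $j\ge1$.

Let $P_*:=(P_0+P_1)/2$ and $\theta_*:=(\Sigma_0,P_*)$. Then $c_{\theta_*}=(c_{\theta_0}+c_{\theta_1})/2$, so $0<D(C_{\theta_0},C_{\theta_*})\le\ln2$. Take the prior given by Lemma 11 below and any positive $\epsilon<d_{TV}(C_{\theta_0},C_{\theta_*})$. Then $\Pi_n(A_\epsilon)\to1$ a.s., and $\theta_0$ is in the support because $\theta_j\to\theta_0$.

This prior fixes $\Sigma=\Sigma_0$, so it is a product and satisfies Condition 1(iii.). For $a>1$, neither $P_*$ nor any $P_j$ gives $[a,\infty)$ more mass than $P_0$ does. Hence Condition 1(i.) implies Condition 1(ii.). ■

**Lemma 11** *Suppose that $D(C_{\theta_0},C_{\theta_*})<D(C_{\theta_0},C_{\theta_j})\le\infty$ for all $j\ge1$. There is a prior on $\{\theta_*,\theta_1,\theta_2,\dots\}$, charging each point, such that $\Pi_n(\{\theta_*\})\to1$ a.s. The same holds for the family $\tilde C_\theta$.*

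**Proof.** By the strong law, $r_{jn}:=R_n(\theta_j)/R_n(\theta_*)\to0$ a.s. as $n\to\infty$. So $M_j:=\sup_nr_{jn}$ is a.s. finite. Choose constants $0<w_j\le2^{-j}$ with $\Pr(w_jM_j>2^{-j})\le2^{-j}$. By the Borel-Cantelli lemma, $\sum_jw_jM_j<\infty$ a.s. For $\Pi$ proportional to $\delta_{\theta_*}+\sum_jw_j\delta_{\theta_j}$, dominated convergence gives

$$\Pi_n(\{\theta_*\})=\Big(1+\sum_jw_jr_{jn}\Big)^{-1}\to1\quad\text{a.s.}\qquad■$$

### 3.3 Proof of Theorem 7

If $P_j\Rightarrow P$ in $\mathcal P$, then $H_{P_j}\to H_P$ uniformly and $H_{P_j}^{-1}\to H_P^{-1}$ pointwise, because $H_P$ is continuous and strictly increasing. By (3), (5) and the one dimensional version of (5),

$$\theta\mapsto\tilde c_\theta(u)\ \text{ is positive and continuous if no }u_k\text{ is in }\{0,1/2,1\}.\tag{10}$$

Let $S_t:=\{u\in[0,1]^K:|2u_1-1|\le t<|2u_2-1|\}$, a set of Lebesgue measure $t(1-t)$. The function $|2H_P(y)-1|=\Pr(|X_1|\le|y|)$ is strictly increasing in $|y|$. So, for $r>0$ and with $Z,V$ as in (1),

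$$\tilde C_\theta(S_t)=\Pr\big(|Z_1|\le r\sqrt V<|Z_2|\big),\qquad\text{where }t=\Pr\big(|Z_1|\le r\sqrt V\big).\tag{11}$$

**Proof of Theorem 7(i.).** The proof of Theorem 3 under (ii.) applies unchanged once Lemma 10 is established for $\tilde C_\theta$. So let $\tilde C_{\theta_j}\Rightarrow\tilde C_{\theta_0}$. Multiplying $V$ by a constant does not change the copula, so we may assume that $1$ is a median of each $P_j$. Pass to a subsequence and construct $Z^j\to Z$ and $V_j\to V\in[0,\infty]$ as in Lemma 10. Then $1$ is a median of $V$.

We take limits in (11). Every copula satisfies $|C(S_s)-C(S_t)|\le2|s-t|$, the boundary of $S_t$ is Lebesgue null, and $\Pr(|Z_k|=r\sqrt V)=0$. Hence (11) holds with $\tilde C_{\theta_0}$ on the left and the limit variables $Z,V$ elsewhere.

As $r\to0$ and as $r\to\infty$, the probability $\Pr(|Z_1|\le r\sqrt V<|Z_2|)$ tends to zero, while $t$ tends to $\Pr(V=\infty)$ and $1-\Pr(V=0)$ respectively. But $t\mapsto\tilde C_{\theta_0}(S_t)$ is continuous, and positive on $(0,1)$. So $\Pr(V=\infty)$ and $\Pr(V=0)$ both lie in $\{0,1\}$. As $1$ is a median, both are zero, and $P\in\mathcal P$.

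It follows that $H_{P_j}(Z^j/\sqrt{V_j})\to H_P(Z/\sqrt V)$ a.s., so the limit has law $\tilde C_{\theta_0}$. The image of a hyperplane under $H_P$ is null, since it meets each line parallel to a suitable axis at most once. Therefore $\Sigma$ has full rank and $\tilde C_{(\Sigma,P)}=\tilde C_{\theta_0}$. Now (10) and Scheffé's lemma give convergence in total variation. ■

**Proof of Theorem 7(ii.).** Let $\theta_j\to\theta_0$ with $\limsup_j\mu(P_j)\le\mu(P_0)$. We show that $D(\tilde C_{\theta_0},\tilde C_{\theta_j})\to0$, which implies that each $K_\delta$ contains a set of the stated form.

Both $\int v\,dP$ and $\int v^{-1}dP$ are lower semicontinuous in $P$, so $\int v^{-1}dP_j\to\int v^{-1}dP_0$. Put $x^j(u):=H_{P_j}^{-1}(u)$ for $j\ge0$. Since $h_{P_j}\le\mu(P_j)$, (8) gives $-\ln\tilde c_{\theta_j}\lesssim1+|x^j|^2$ for large $j$. By (4) and the one dimensional version of (8), $\ln\tilde c_{\theta_0}\lesssim1+\psi(x^0)$, and this bound is $\tilde C_{\theta_0}$-integrable by (6). Because the marginals of $\tilde C_{\theta_0}$ are uniform,

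$$\int|x^j|^2\,d\tilde C_{\theta_0}=K\int v^{-1}dP_j\to\int|x^0|^2\,d\tilde C_{\theta_0}.$$

As $x^j\to x^0$ pointwise, the functions $|x^j|^2$ with $j$ large are uniformly integrable. Hence so are the functions $\ln^+(\tilde c_{\theta_0}/\tilde c_{\theta_j})$, and their integrals tend to zero by (10).

For the Dirichlet process, approximate $P_0$, both weakly and in the value of $\mu$, by a measure with finitely many atoms, say $L$. By Sethuraman (1994),

$$P=\sum_{l\le L}W_l\delta_{V_l}+\Big(1-\sum_{l\le L}W_l\Big)Q.$$

Here the vector $(W_l)$, the atoms $V_l\sim G$ and $Q\sim\mathcal D(\nu,G)$ are independent, and $(W_l)$ has a positive density on $\{w_l>0,\ \sum w_l<1\}$. With positive probability, the $L$ weights and atoms are as close as we wish to those of the approximating measure and, by Markov's inequality, $\mu(Q)\le2\mu(G)$. The weight of $Q$ is then as small as we wish, so the required sets are charged. ■

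**Proof of Theorem 7(iii.).** Here $\tilde c_{\theta_0}=1$. Let $P_*:=(\delta_1+\delta_2)/2$ and $\theta_*:=(I,P_*)$. Since $f_{\theta_*}\ge\phi_I/2$ and $h_{P_*}\le1$, we have $-\ln\tilde c_{\theta_*}(u)\lesssim1+|H_{P_*}^{-1}(u)|^2$. So $D(\tilde C_{\theta_0},\tilde C_{\theta_*})$ is finite. It is positive because, under $\theta_*$, the covariance of $X_1^2$ and $X_2^2$ is $\mathrm{Var}(1/V)>0$.

Fix $j\ge1$, put $p:=1/(j+1)$, and consider $\theta=(I,(1-p)\delta_1+p\delta_\eta)$. Take $r=\eta^{-1/4}$ in (11) and let $\eta\to0$. Then $t\to1-p$ and $\tilde C_\theta(S_t)\to0$. By (9) with $b=s1_{S_t}$,

$$\liminf_{\eta\to0}D(\tilde C_{\theta_0},\tilde C_\theta)\ge sp(1-p)-1\qquad\text{for every }s>0.$$

Hence some $\eta<1$ gives a parameter $\theta_j$ whose divergence exceeds that of $\theta_*$. Clearly $\theta_j\to\theta_0$, and Lemma 11 supplies the prior. It fixes $\Sigma=I$, and all the mixing laws involved live on $(0,2]$, so Condition 1 holds. ■

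### 3.4 Proof of Corollary 6

**Proof of Corollary 6.** A Dirichlet process whose mean has full support charges every nonempty weakly open subset of $\mathcal P$ (Ferguson, 1973; Ghosal and van der Vaart, 2017, ch. 4). The first claim thus follows from Theorem 3(i.).

For the second claim we verify Theorem 3(ii.). By the representation of Dirichlet vectors as normalized gamma variables, we may write $P=(1-W)P'+WQ$, where $W\sim\mathrm{Beta}(\nu/2,\nu/2)$ and $P',Q\sim\mathcal D(\nu/2,G)$ are independent.

Put $t(x):=1/(1+|x|^2)$, $J(x):=[t(x),2t(x)]$ and $q(x):=Q(J(x))$. The variable $q(x)$ has a beta law. Writing $\Psi$ for the digamma function and using $\Psi(s)\ge\Psi(1)-1/s$,

$$\mathbb E[-\ln q(x)]=\Psi(\nu/2)-\Psi\big(\nu G(J(x))/2\big)\lesssim1/G(J(x))\lesssim(1+|x|^2)^\eta.$$

The right hand side is $f_{\theta_0}$-integrable by assumption. By Tonelli's theorem, so is $-\ln q$ for almost every $Q$.

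Fix such a $Q$ and a value $w\in(0,1)$ of $W$. Let $(\Sigma_j,P_j')\to\theta_0$ and $\theta_j:=(\Sigma_j,(1-w)P_j'+wQ)$. For $v\in J(x)$ we have $v|x|^2\le2$, so $f_{\theta_j}(x)\gtrsim t(x)^{K/2}q(x)$. With (4), this gives the $f_{\theta_0}$-integrable bound

$$\ln^+\frac{f_{\theta_0}(x)}{f_{\theta_j}(x)}\lesssim1+\ln^+(1/|x|)+\ln(1+|x|^2)-\ln q(x).$$

By (5), $\lim_jf_{\theta_j}\ge(1-w)f_{\theta_0}$ off the origin. Dominated convergence yields $\limsup_jD(C_{\theta_0},C_{\theta_j})\le-\ln(1-w)$.

The event $-\ln(1-W)<\delta$ has positive probability. For almost every $(W,Q)$ in this event, we have shown that $\theta\in K_\delta$ whenever $(\Sigma,P')$ lies in some neighbourhood of $\theta_0$. That neighbourhood has positive probability, so $\Pi(K_\delta)>0$ by Fubini's theorem. ■

## References

[1] Bariletto, N., B. Flores and S.G. Walker (2025) Posterior Consistency in Parametric Models via a Tighter Notion of Identifiability. arXiv:2504.11360.

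[2] Bariletto, N. and S.G. Walker (2026) Posterior Consistency of Infinite Gaussian Mixtures with Kullback-Leibler Support. arXiv:2612.37389.

[3] Barron, A., M.J. Schervish and L. Wasserman (1999) The Consistency of Posterior Distributions in Nonparametric Problems. Annals of Statistics 27, 536-561.

[4] Ferguson, T.S. (1973) A Bayesian Analysis of Some Nonparametric Problems. Annals of Statistics 1, 209-230.

[5] Freedman, D.A. (1963) On the Asymptotic Behavior of Bayes' Estimates in the Discrete Case. Annals of Mathematical Statistics 34, 1386-1403.

[6] Ghosal, S., J.K. Ghosh and R.V. Ramamoorthi (1999) Posterior Consistency of Dirichlet Mixtures in Density Estimation. Annals of Statistics 27, 143-158.

[7] Ghosal, S. and A. van der Vaart (2017) Fundamentals of Nonparametric Bayesian Inference. Cambridge: Cambridge University Press.

[8] Hettmansperger, T.P. and L.A. Klimko (1974) A Note on the Strong Convergence of Distributions. Annals of Statistics 2, 597-598.

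[9] Hoeffding, W. (1963) Probability Inequalities for Sums of Bounded Random Variables. Journal of the American Statistical Association 58, 13-30.

[10] Kiefer, J. and J. Wolfowitz (1956) Consistency of the Maximum Likelihood Estimator in the Presence of Infinitely Many Incidental Parameters. Annals of Mathematical Statistics 27, 887-906.

[11] Lijoi, A., I. Prünster and S.G. Walker (2005) On Consistency of Nonparametric Normal Mixtures for Bayesian Density Estimation. Journal of the American Statistical Association 100, 1292-1296.

[12] Nguyen, H.D. (2026) Characterisations of Kullback-Leibler Approximation by Finite Gaussian Mixtures. arXiv:2604.10899.

[13] Sancetta, A. (2008) Bayesian Semiparametric Estimation of Elliptic Copulae. Preprint, University of Cambridge, January 18.

[14] Schwartz, L. (1965) On Bayes Procedures. Zeitschrift für Wahrscheinlichkeitstheorie und Verwandte Gebiete 4, 10-26.

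[15] Sethuraman, J. (1994) A Constructive Definition of Dirichlet Priors. Statistica Sinica 4, 639-650.

[16] Tokdar, S.T. (2006) Posterior Consistency of Dirichlet Location-Scale Mixture of Normals in Density Estimation and Regression. Sankhyā 68, 90-110.

[17] Walker, S.G. (2004) New Approaches to Bayesian Consistency. Annals of Statistics 32, 2028-2043.

[18] Walker, S.G., A. Lijoi and I. Prünster (2005) Data Tracking and the Understanding of Bayesian Consistency. Biometrika 92, 765-778.

[19] Wu, Y. and S. Ghosal (2008) Kullback Leibler Property of Kernel Mixture Priors in Bayesian Density Estimation. Electronic Journal of Statistics 2, 298-331.
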